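\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}

\title{On Boolean Control Networks with\\ Nearly Maximal Topological Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Boolean control network (BCN) with $n$ state variables and $m\le n$ inputs has topological entropy at most $m\log 2$. Laschov and Margaliot showed that equality holds exactly when there is a nonempty set of states in which every state has $2^m$ distinct successors.

We determine how much of this structure survives when the entropy is only close to maximal. For $1<s<2^m$, let $\Delta$ be the largest number such that entropy above $m\log 2-\Delta$ forces a set whose states have, on average, more than $s$ successors in the set. For every fixed $m$ and rational $s$ we prove that $\Delta=2^{-(a^*+o(1))n}$, where the exponent $a^*>0$ is determined by a finite convex feasibility problem. For integer $s$ we give the exponent in closed form, and an explicit controllable BCN attains our lower bound up to a factor independent of $n$. If $m$ and $n-m$ tend to infinity and $s=(1-\eta)2^m$ with $\eta$ fixed, then $\Delta=2^{-(a+o(1))(n-m)}$, where $a^a/(1+a)^{1+a}=\eta$.
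\end{abstract}

\section{Introduction}

Boolean networks describe systems whose components are either ON or OFF and are updated by logical rules. They have served as models of gene regulation since the work of \citet{kauffman}. Adding Boolean inputs gives a Boolean control network (BCN). In the cell-cycle model of \citet{faure}, for instance, an input carries the external growth signal.

\citet{cheng} represent a BCN by a matrix of zeros and ones, so that the theory of nonnegative matrices applies to it. Using this algebraic state-space representation (ASSR), \citet{hochma} defined the topological entropy of a BCN and expressed it through a Perron root. The entropy is the exponential growth rate of the number of trajectories that the control can generate.

\citet{lm} showed that the largest possible entropy with $m$ inputs is $m\log 2$, and identified the structure responsible for it. The maximum is attained if and only if there is a nonempty invariant set of states on which different input values always lead to different successors. Their result concerns exact equality. This suggests a stability question: \emph{how close to $m\log 2$ must the entropy be in order to force a set that has this structure approximately?} We measure the quality of a set by the average number of distinct successors that its states have inside it. The largest such average is called the density of the BCN. Maximal entropy is then equivalent to density $2^m$.

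The closest earlier results concern undirected graphs. \citet{hayes} proved that a graph with maximum degree $d\ge 2k$ that has an orientation with in-degrees at most $k$ has spectral radius at most $2\sqrt{k(d-k)}$, and \citet{dm} showed that this is sharp. Thus, in the symmetric case, low density keeps the Perron root away from $d$ by an amount that does not depend on the number of states. Cheeger-type inequalities are also known without symmetry \citep{ls,chung,ms}, but they weight the states by a stationary distribution or by the Perron vectors. They do not control the unweighted count that we need, as these weights may be very uneven. Even in sparse random digraphs the least stationary probability can be polynomially smaller than the average one \citep{cp}. We are not aware of an earlier stability version of the result of \citet{lm}, or of a sharp analogue of Hayes' bound for digraphs.

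In this paper, we find the asymptotically exact tolerance. Let $\Delta_n^m(s)$ be the least value of $m\log2-h_S$ over all BCNs with $n$ state variables, $m$ inputs and density at most $s$, where $h_S$ is the entropy and $1<s<2^m$. We prove the following.
\begin{itemize}
\item For every real $s$ there is an explicit lower bound on $\Delta_n^m(s)$ of order $2^{-A(n-m)}$, with $A$ given in closed form (Proposition~\ref{prop:lower}).
\item For every integer $s$, an explicit controllable BCN attains this order as $n\to\infty$ (Proposition~\ref{prop:upper}). For example, $\Delta_n^m(\frac34 2^m)$ lies between $2^{m-n}/32$ and $8\cdot2^{m-n}$ whenever $m\ge2$ and $n\ge m+3$.
\item Fix $a>0$ and put $\eta=a^a/(1+a)^{1+a}$. If $m$ and $n-m$ tend to infinity, then $\Delta_n^m((1-\eta)2^m)=2^{-(a+o(1))(n-m)}$ (Corollary~\ref{cor:many}).
\item For every fixed $m$ and rational $s$ we determine $\lim_{n\to\infty}\frac1n\log\Delta_n^m(s)$ (Proposition~\ref{prop:exact}). This covers single-input BCNs, for which no integer $s$ is available. The closed-form exponent need not be optimal here. For $m=1$ and $s=3/2$ the optimal one is expressed through the golden ratio.
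\end{itemize}
In particular, there is no analogue of Hayes' bound that is independent of the number of states. For any fixed $s>1$, a BCN of density at most $s$ can have entropy within $2^{-\Omega(n)}$ of the maximum.

Section~\ref{sec:prelim} fixes notation and states the known results that we use. Section~\ref{sec:main} contains the bounds and the constructions. Section~\ref{sec:concl} lists some questions that remain open.

\section{Preliminaries}\label{sec:prelim}

A BCN with $n$ state variables and $m$ inputs is a system
\[
X(t+1)=f(X(t),U(t)),\qquad X(t)\in\{0,1\}^n,\quad U(t)\in\{0,1\}^m,
\]
where $f$ is an arbitrary map. We assume that $1\le m\le n$, write $\mathcal B_n^m$ for the set of these systems, and put
\[
N:=2^n,\qquad d:=2^m .
\]
States are identified with $0,\dots,N-1$, and input values with $0,\dots,d-1$. Logarithms are natural unless a base is shown, $t_+:=\max\{t,0\}$, and a prime on a matrix denotes transposition.

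Let $R(x):=\{f(x,u):0\le u<d\}$ be the set of successors of the state $x$. The \emph{transition graph} has an edge $x\to y$ for each $y\in R(x)$. It may have loops, but it has no parallel edges. Conversely, every such graph on $N$ vertices with all out-degrees between $1$ and $d$ is the transition graph of a BCN in $\mathcal B_n^m$. Let $M$ be the $N\times N$ matrix with $M_{yx}=1$ if $x\to y$, and $M_{yx}=0$ otherwise. In the ASSR, $M$ is the entrywise OR of the $d$ transition matrices that correspond to constant inputs.

The \emph{topological entropy} is $h_S:=\lim_{T\to\infty}\frac1T\log|\mathcal A^T|$, where $\mathcal A^T$ is the set of state sequences of length $T$ generated from all initial states by all controls.

\begin{theorem}[\citealp{hochma}]\label{thm:hochma}
The entropy of a BCN is $h_S=\log\lambda_M$, where $\lambda_M$ is the Perron root of $M$.
\end{theorem}

For a set of states $Y$, let
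\[
E(Y):=\sum_{x\in Y}|R(x)\cap Y|
\]
be the number of edges with both ends in $Y$. The \emph{density} of the BCN is
\[
\sigma:=\max_{Y\ne\emptyset}\frac{E(Y)}{|Y|}.
\]
Equivalently, $\sigma$ is the largest average column sum of a principal submatrix of $M$. Clearly $1\le\sigma\le d$. Since $E(Y)=d|Y|$ holds exactly when every state of $Y$ has $d$ successors in $Y$, the known characterization takes the following form.

\begin{theorem}[\citealp{lm}]\label{thm:lm}
The largest entropy in $\mathcal B_n^m$ is $h_{\max}:=m\log 2$. A BCN attains it if and only if $\sigma=d$.
\end{theorem}

If $E(Y)>(1-\eta)d|Y|$, then $Y$ has this structure approximately. Of the $d|Y|$ pairs $(x,u)$ with $x\in Y$, a fraction less than $\eta$ either leave $Y$ or repeat a successor of $x$ obtained from a smaller input value.

\begin{example}\label{ex:small}
The BCN $X(t+1)=U(t)\vee\bar X(t)$, discussed by \citet{lm}, has the edges $0\to1$, $1\to0$ and $1\to1$. Its density is $3/2$ and its entropy is $\log((1+\sqrt5)/2)$. Example~\ref{ex:golden} shows how close to $\log 2$ one can get with the same density and more state variables.
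\end{example}

We also use the following standard facts.

\begin{theorem}[{\citealp[Ch.~8]{hj}}]\label{thm:pf}
Let $M$ be a nonnegative square matrix. Then $\lambda_M$ lies between the smallest and the largest column sum of $M$, and $Mw=\lambda_Mw$ for some nonzero $w\ge0$. If $M'\xi\ge c\,\xi$ for some nonzero $\xi\ge0$, then $\lambda_M\ge c$.
\end{theorem}

Given a BCN, we write $\lambda:=\lambda_M\in[1,d]$ and fix such a vector $w$ with $\sum_xw_x=1$. Let $\ell_x:=d-|R(x)|$. The eigenvalue equation, and its sum over all states, give
\begin{equation}\label{eq:w}
\sum_{x:\,x\to y}w_x=\lambda w_y\le d\,w_y,\qquad w_y\le\frac1\lambda,\qquad \sum_x\ell_xw_x=d-\lambda .
\end{equation}

\section{Main results}\label{sec:main}

For a real number $s$ with $1<s<d$, put $b:=d-s$ and $\eta:=b/d$, and define
\[
\Delta_n^m(s):=\min\{h_{\max}-h_S:\ \text{BCNs in }\mathcal B_n^m\text{ with }\sigma\le s\}.
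\]
Thus $h_S>h_{\max}-\Delta_n^m(s)$ forces a set with $E(Y)>s|Y|$, and no larger tolerance has this property. The function $\Delta_n^m$ is nonincreasing in $s$. Theorem~\ref{thm:lm} says that it is positive. Our first result makes this quantitative, in terms of the exponent
\begin{equation}\label{eq:A}
A=A(d,s):=\max_{k\in\mathbb Z,\ 1\le k<s}\ \frac{\log\bigl(d/(k+b)\bigr)}{\log\bigl((k+b)/k\bigr)}\ >0 .
\end{equation}

\begin{proposition}\label{prop:lower}
For all $n\ge m\ge1$ and all real $s\in(1,d)$,
\begin{equation}\label{eq:lower}
\Delta_n^m(s)\ \ge\ \frac{\eta A}{4(1+A)}\,2^{-A(n-m)} .
\end{equation}
\end{proposition}

\begin{proof}
We use the level-set method familiar from Cheeger inequalities (see, e.g., \citealp{ls}), applied to a truncated fractional power of $w$. Put $\theta:=1/(1+A)$. Every integer $k\ge0$ satisfies
\begin{equation}\label{eq:k}
k^{1-\theta}d^{\theta}\le k+b .
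\end{equation}
Indeed, this is trivial for $k=0$. For $1\le k<s$ it is equivalent to $k^Ad\le(k+b)^{1+A}$, which holds by~\eqref{eq:A}. For $k\ge s$ the left side is at most $\max\{k,d\}\le k+b$.

Fix a BCN with $\sigma\le s$. For any nonnegative vector $z$,
\[
\sum_{x\to y}\min\{z_x,z_y\}=\int_0^\infty E(\{x:z_x>t\})\,dt\le s\sum_xz_x .
\]
Also $z_x=\min\{z_x,z_y\}+(z_x-z_y)_+$ and $\sum_{x\to y}z_x=\sum_x(d-\ell_x)z_x$. Hence
\begin{equation}\label{eq:coarea}
b\sum_xz_x\le\sum_x\ell_xz_x+\sum_{x\to y}(z_x-z_y)_+ .
\end{equation}
Take $\tau>0$ and $\omega>(d-\lambda)/(bN)$, and choose
\[
\zeta_x:=\min\{w_x,\tau\}^\theta,\qquad z_x:=\bigl(\zeta_x-(1-\theta)\omega^\theta\bigr)_+ .
\]
We estimate the three sums in~\eqref{eq:coarea}. First,
\[
b\sum_xz_x\ge b\sum_x\zeta_x-(1-\theta)bN\omega^\theta .
\]
Second, concavity gives $w_x^\theta\le(1-\theta)\omega^\theta+\theta\omega^{\theta-1}w_x$, so $z_x\le\theta\omega^{\theta-1}w_x$. By~\eqref{eq:w},
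\[
\sum_x\ell_xz_x\le\theta\omega^{\theta-1}(d-\lambda)\le\theta bN\omega^\theta .
\]
Third, $(z_x-z_y)_+\le(\zeta_x-\zeta_y)_+$, and this vanishes if $w_y\ge\tau$. Suppose that $w_y<\tau$, and let $k$ be the number of predecessors $x$ of $y$ with $\zeta_x>\zeta_y$. H\"older's inequality, \eqref{eq:w} and~\eqref{eq:k} yield
\[
\sum_{x:\,x\to y}(\zeta_x-\zeta_y)_+\le k^{1-\theta}(d\,w_y)^\theta-kw_y^\theta\le b\,\zeta_y .
\]
Substitute these estimates in~\eqref{eq:coarea}. The terms $b\zeta_y$ with $w_y<\tau$ cancel, and we are left with
\[
\tau^\theta\,|\{y:w_y\ge\tau\}|\le N\omega^\theta\qquad\text{for all }\tau>0 .
\]
Since no entry of $w$ exceeds $1/\lambda$,
\[
1=\int_0^{1/\lambda}|\{y:w_y\ge\tau\}|\,d\tau\le\frac{N\omega^\theta\lambda^{\theta-1}}{1-\theta}.
\]
Solving for $\omega$ and letting $\omega$ decrease to $(d-\lambda)/(bN)$ gives
\begin{equation}\label{eq:gap}
d-\lambda\ge b\Bigl(\frac A{1+A}\Bigr)^{1+A}\Bigl(\frac\lambda N\Bigr)^{A}.
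\end{equation}

Let $\delta:=h_{\max}-h_S=\log(d/\lambda)$. If $\delta\ge\eta$, then $\delta$ exceeds the right side of~\eqref{eq:lower}, so assume that $\delta<\eta$. For the maximizer $k$ in~\eqref{eq:A}, the inequality $\log((k+b)/k)\ge b/(k+b)$ gives
\[
A\eta\le\frac{k+b}d\log\frac d{k+b}\le\frac1e .
\]
Thus $A\delta\le1/e$. Using $\delta\ge(d-\lambda)/d$, \eqref{eq:gap} and $(A/(1+A))^A\ge1/e$, we obtain
\[
\delta\ge\frac{\eta A}{1+A}\,e^{-1-A\delta}\Bigl(\frac dN\Bigr)^A .
\]
As $e^{1+1/e}<4$, this proves~\eqref{eq:lower}.
\end{proof}

\begin{remark}
The proof uses the inequality $E(Y)\le s|Y|$ only for sets of the form $\{x:w_x\ge t\}$. So when $h_{\max}-h_S$ is below the bound~\eqref{eq:lower}, a set with $E(Y)>s|Y|$ can be found by sorting the entries of the Perron vector.
\end{remark}

The next result shows that for integer $s$ the bound~\eqref{eq:lower} has the right order in $n$. This remains true if we restrict attention to \emph{controllable} BCNs, that is, those with a strongly connected transition graph.

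\begin{proposition}\label{prop:upper}
Let $s$ be an integer with $1<s<d$, and suppose that $\eta2^{n-m}>1$. Then there is a controllable BCN in $\mathcal B_n^m$ with $\sigma\le s$ and
\[
h_{\max}-h_S\le\frac1{(\eta2^{n-m})^{A}-1}.
\]
Consequently, for fixed $m$ and integer $s$, $\Delta_n^m(s)=\Theta(2^{-An})$ as $n\to\infty$.
\end{proposition}

\begin{proof}
Let $k$ attain the maximum in~\eqref{eq:A}. Put $q:=k+b$ and $r:=q/k$. Then $q$ is an integer, $k<q<d$, and $r^{-A}=q/d$. Define
\begin{equation}\label{eq:net}
f(x,u):=\begin{cases}
u,& u<d-q,\\
q\lfloor x/k\rfloor+u,& u\ge d-q\ \text{ and }\ q\lfloor x/k\rfloor+u<N,\\
0,&\text{otherwise.}
\end{cases}
\end{equation}
Call an input value a \emph{reset} if $u<d-q$, and an \emph{advance} otherwise. The advances join blocks of $k$ states to blocks of $q$ states, as in the extremal graphs of \citet{dm}. The resets make long sequences of advances rare.

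A state $y\ge d-q$ has a unique representation $y=qj+u$ with $j\ge0$ and $d-q\le u<d$. Its predecessors are the states $x$ with $\lfloor x/k\rfloor=j$. There are at most $k$ of them, and one is $kj<y$. A state $y<d-q$ is a successor of every state. By induction on $y$, every state can be reached from every state, so the BCN is controllable.

Now fix a set $Y$. Count the edges of $Y$ that end below $d-q$ by their initial state, and the other edges by their final state. This gives
\[
E(Y)\le(d-q)|Y|+k|Y|=s|Y| .
\]

To estimate the entropy, let $J\ge0$ be the integer with $r^J\le\eta N/d<r^{J+1}$. Start at the state $0$, and use only controls that never make $J+1$ consecutive advances. A reset leads to a state less than $d$, and $q\lfloor x/k\rfloor+u<rx+d$. Hence every value $q\lfloor x/k\rfloor+u$ computed in an advance is less than
\[
d(1+r+\dots+r^J)<d\,r^J\frac r{r-1}=d\,r^J\frac qb\le\frac qd\,N<N .
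\]
So the third case of~\eqref{eq:net} never occurs. In the first two cases different input values give different successors. Therefore different controls of this kind generate different trajectories.

Choose the input values independently and uniformly. The resets cut the input sequence into runs of advances, some of them empty. The lengths of these runs are independent, and each exceeds $J$ with probability
\[
(q/d)^{J+1}=r^{-A(J+1)}<\varepsilon:=(\eta N/d)^{-A}.
\]
The first $T$ inputs involve only the first $T$ runs, so at least $d^T(1-\varepsilon)^T$ controls of length $T$ are of the required kind. It follows that $h_{\max}-h_S\le-\log(1-\varepsilon)\le\varepsilon/(1-\varepsilon)$, as claimed.
\end{proof}

\begin{example}
Let $m\ge2$ and $s=3d/4$. The ratio in~\eqref{eq:A} is at most $1$ because $(k+d/4)^2\ge kd$, and it equals $1$ for $k=d/4$. Thus $A=1$, and for all $n\ge m+3$,
\[
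\tfrac1{32}\,2^{m-n}\le\Delta_n^m\bigl(\tfrac34\,2^m\bigr)\le8\cdot2^{m-n}.
\]
At the other extreme, $s=2$ gives $A=\log(d/(d-1))/\log(d-1)$. For fixed $m\ge2$, the entropy of~\eqref{eq:net} is then within $O(2^{-An})$ of $m\log2$, although no set offers more than two internal successors per state on average.
\end{example}

When the number of inputs is large, the trade-off has a simple form. Note that $a\mapsto a^a/(1+a)^{1+a}$ is a decreasing bijection from $(0,\infty)$ onto $(0,1)$.

\begin{corollary}\label{cor:many}
Fix $a>0$ and let $\eta=a^a/(1+a)^{1+a}$. If $m\to\infty$ and $n-m\to\infty$, then
\[
\Delta_n^m\bigl((1-\eta)2^m\bigr)=2^{-(a+o(1))(n-m)} .
\]
\end{corollary}

\begin{proof}
The maximum of $t^{a/(1+a)}-t$ on $[0,1]$ is $\eta$. It is attained at $t_0=(a/(1+a))^{1+a}$, and $t_0+\eta<1$. Hence
\[
G(t,\tilde\eta):=\frac{-\log(t+\tilde\eta)}{\log((t+\tilde\eta)/t)}
\]
is at most $a$ for $0<t<1$ and $\tilde\eta\ge\eta$, and $G(t_0,\eta)=a$. The ratio in~\eqref{eq:A} is $G(k/d,b/d)$. Let $s=(1-\eta)d$. Taking $k=\lfloor t_0d\rfloor$ shows that $A(d,s)$ and $A(d,\lfloor s\rfloor)$ both tend to $a$. Now apply Proposition~\ref{prop:lower} to $s$ and Proposition~\ref{prop:upper} to $\lfloor s\rfloor$, and use $\Delta_n^m(s)\le\Delta_n^m(\lfloor s\rfloor)$.
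\end{proof}

\begin{remark}
The average in the definition of $\sigma$ cannot be replaced by a minimum over the states of $Y$. Let $f(x,u)=x+u$ if $u\ge1$ and $x+u<N$, and let $f(x,u)=0$ otherwise. The largest state of any set has at most one successor in that set. However, the counting argument above, with $J=N/d$, gives $\lambda\ge d\,(1-(1-1/d)^{N/d})$. For fixed $m$, the difference $h_{\max}-h_S$ is therefore doubly exponentially small in $n$.
\end{remark}

\subsection{The exact exponent for rational densities}

Proposition~\ref{prop:upper} does not apply to single-input BCNs, nor to densities between $d-1$ and $d$. We now treat every rational $s\in(1,d)$. Throughout this subsection $m$ is fixed, and $Q$ is a positive integer for which $B:=Qb$ is an integer.

A \emph{pattern} is a list of integers $\pi=(i_1,\dots,i_k;\,j_1,\dots,j_d)$, with $k\ge0$, such that
\begin{equation}\label{eq:pattern}
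1\le i_\mu\le Q,\qquad 0\le j_\nu\le Q,\qquad \sum_{\nu=1}^dj_\nu\ge B+\sum_{\mu=1}^ki_\mu .
\end{equation}
There are finitely many patterns. One may think of a state that receives the flows $i_\mu$, produces at least $B$ further units, and sends out the flows $j_\nu$ along edges of capacity $Q$.

For $0<\alpha\le1$ and $y\in\R^d_+$, let $P_\alpha(y):=(\frac1d\sum_\nu y_\nu^\alpha)^{1/\alpha}$ be the power mean. It is concave in $y$ and nondecreasing in $\alpha$, and it increases strictly with $\alpha$ unless all the $y_\nu$ are equal. For $\psi=(\psi_1,\dots,\psi_Q)\in\R_+^Q$, with the convention $\psi_0:=0$, put
\[
F_\pi(\alpha,\psi):=d\,P_\alpha(\psi_{j_1},\dots,\psi_{j_d})-\sum_\mu\psi_{i_\mu}.
\]
Call $\alpha$ \emph{feasible} if some $\psi\in\R_+^Q$ satisfies $F_\pi(\alpha,\psi)>0$ for all patterns $\pi$. This is a finite convex feasibility problem that does not involve $n$. Let $\alpha^*$ be the infimum of the feasible values. By monotonicity, every $\alpha\in(\alpha^*,1]$ is feasible.

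\begin{proposition}\label{prop:exact}
Fix $m\ge1$ and a rational $s\in(1,d)$. Then $0<\alpha^*<1$, and
\[
\lim_{n\to\infty}-\frac1n\log_2\Delta_n^m(s)=a^*(d,s):=\frac{\alpha^*}{1-\alpha^*}.
\]
\end{proposition}

In particular, $\alpha^*$ does not depend on the choice of $Q$. The proof has three steps. A feasible $\alpha$ gives a lower bound on $\Delta_n^m(s)$. A value $\alpha<\alpha^*$ gives a dual certificate. Finally, the certificate is turned into a BCN. We will use the fact that, with $\theta:=1-\alpha$ and $\varphi_i:=\psi_i^\alpha$, the condition $F_\pi(\alpha,\psi)>0$ is equivalent to
\begin{equation}\label{eq:phi}
\sum_\nu\varphi_{j_\nu}>d^{\theta}\Bigl(\sum_\mu\psi_{i_\mu}\Bigr)^{\alpha}.
\end{equation}

\begin{lemma}\label{lem:primal}
If $\alpha<1$ is feasible, then there is $c>0$ such that $\Delta_n^m(s)\ge c\,N^{-\alpha/(1-\alpha)}$ for all $n\ge m$.
\end{lemma}

\begin{proof}
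Fix a BCN with $\sigma\le s$. We first label its edges, by the argument behind the orientation theorem of \citet{hakimi}. Give each edge $Q$ tokens and each state $Qs=Qd-B$ places. A token may be put at either end of its edge. If $Y$ is the set of ends of the edges of some collection of tokens, then the collection has at most $QE(Y)\le Qs|Y|$ members. By Hall's marriage theorem, all tokens can be put in distinct places. Let $g(x,y)$ be the number of tokens of the edge $x\to y$ that are put at $y$, with $g=0$ on loops. Then every state $y$ satisfies
\[
\sum_{x:\,x\to y}g(x,y)+\sum_{x:\,y\to x}\bigl(Q-g(y,x)\bigr)\le Qd-B .
\]
Take as $i_\mu$ the nonzero labels of the edges entering $y$. Take as $j_\nu$ the labels of the edges leaving $y$, followed by $\ell_y$ copies of $Q$. The last inequality says that this list is a pattern.

Let $\psi$ witness the feasibility of $\alpha$, and let $c_0>0$ be the least difference between the two sides of~\eqref{eq:phi} over all patterns. By H\"older's inequality, \eqref{eq:w} and~\eqref{eq:phi},
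\[
\sum_{x:\,x\to y}\varphi_{g(x,y)}w_x^\theta
\le\Bigl(\sum_{x:\,x\to y}\psi_{g(x,y)}\Bigr)^{\alpha}(d\,w_y)^\theta
\le\Bigl(\sum_{x:\,y\to x}\varphi_{g(y,x)}+\ell_y\varphi_Q-c_0\Bigr)w_y^\theta .
\]
Sum over $y$. Each edge contributes the same amount to the first and to the last expression, so
\[
c_0\le c_0\sum_yw_y^\theta\le\varphi_Q\sum_y\ell_yw_y^\theta\le\varphi_Q\,(d-\lambda)^\theta(dN)^\alpha .
\]
The last step uses H\"older's inequality and~\eqref{eq:w} again. Since $h_{\max}-h_S\ge(d-\lambda)/d$, the lemma follows.
\end{proof}

For $S\subseteq\{1,\dots,Q\}$, an \emph{$S$-pattern} is a pattern whose nonzero entries all lie in $S$.

\begin{lemma}\label{lem:dual}
Let $0<\alpha<\alpha^*$ and $a:=\alpha/(1-\alpha)$. Then there are a nonempty set $S\subseteq\{1,\dots,Q\}$ and a finite index set $\mathcal T$ with the following property. For each $\tau\in\mathcal T$ there are an $S$-pattern with entries $i^\tau_\mu,j^\tau_\nu$, a weight $c_\tau>0$, and numbers $r^\tau_1,\dots,r^\tau_d>0$, such that $\sum_\tau c_\tau=1$,
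\begin{equation}\label{eq:drift}
\sum_{\nu=1}^d(r_\nu^\tau)^a<d\qquad\text{for all }\tau\in\mathcal T,
\end{equation}
and
\begin{equation}\label{eq:supply}
\sum_\tau c_\tau\sum_{\nu:\,j^\tau_\nu=g}\frac1{r^\tau_\nu}\ <\ \sum_\tau c_\tau\,|\{\mu:i^\tau_\mu=g\}|\qquad\text{for all }g\in S .
\end{equation}
\end{lemma}

\begin{proof}
Fix $\beta\in(\alpha,\alpha^*)$. Call a set $S$ \emph{good} if some $\psi\in\R^S_+$ has $F_\pi(\beta,\psi)>0$ for all $S$-patterns $\pi$. The empty set is good, because $B>0$ and so there are no $\emptyset$-patterns. The set $\{1,\dots,Q\}$ is not good. Let $S$ be an inclusion-minimal set that is not good.

We claim that for every nonzero $\psi\in\R_+^S$ there is an $S$-pattern with $F_\pi(\alpha,\psi)<0$. Suppose instead that some nonzero $\psi$ has $F_\pi(\alpha,\psi)\ge0$ for all $S$-patterns. The set $Z:=\{i\in S:\psi_i=0\}$ is a proper subset of $S$, so it is good. Let $\chi\in\R^Z_+$ be a witness, scaled so that $\chi_i\le i$ for $i\in Z$. Extend it by $\chi_i:=i$ for $i\in S\setminus Z$. We show that each $S$-pattern $\pi$ has $F_\pi(\beta,\psi+\varepsilon\chi)>0$ for all small $\varepsilon>0$.
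\begin{itemize}
\item If the numbers $\psi_{j_1},\dots,\psi_{j_d}$ are not all equal, then $F_\pi(\beta,\psi)>F_\pi(\alpha,\psi)\ge0$, and continuity suffices.
\item If they are equal and positive, then every $j_\nu$ lies in $S\setminus Z$. The function $\varepsilon\mapsto F_\pi(\beta,\psi+\varepsilon\chi)$ is nonnegative at $0$, and its derivative there is $\sum_\nu j_\nu-\sum_\mu\chi_{i_\mu}\ge B>0$.
\item If they are all zero, then $F_\pi(\alpha,\psi)\ge0$ forces $\psi_{i_\mu}=0$ for all $\mu$. So $\pi$ is a $Z$-pattern, and $F_\pi(\beta,\psi+\varepsilon\chi)=\varepsilon F_\pi(\beta,\chi)>0$.
\end{itemize}
As there are finitely many patterns, $S$ is good. This contradiction proves the claim.

Next we replace $F_\pi$ by linear functions. Let $\Sigma:=\{\psi\in\R^S_+:\sum_i\psi_i=1\}$. Given $\bar\psi\in\Sigma$, choose an $S$-pattern with $F_\pi(\alpha,\bar\psi)<0$. For $\gamma>0$ put
\[
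y_\nu:=\bar\psi_{j_\nu}+\gamma,\qquad r_\nu:=\frac1{1+\gamma}\Bigl(\frac{y_\nu}{P_\alpha(y)}\Bigr)^{1-\alpha}.
\]
Since $a(1-\alpha)=\alpha$, we have $\sum_\nu r_\nu^a=d(1+\gamma)^{-a}<d$. Also $\sum_\nu y_\nu/r_\nu=(1+\gamma)\,d\,P_\alpha(y)$. So for small $\gamma$ the linear function
\[
\Lambda(\psi):=\sum_\mu\psi_{i_\mu}-\sum_\nu\frac{\psi_{j_\nu}}{r_\nu}
\]
is positive at $\bar\psi$. By compactness, there is a finite family $(\Lambda_\tau)$ of such functions with $\max_\tau\Lambda_\tau>0$ on $\Sigma$. By the minimax theorem for matrix games, some convex combination $\sum_\tau c_\tau\Lambda_\tau$ is positive on all of $\Sigma$. Discard the indices with $c_\tau=0$. Evaluating the combination at the vertices of $\Sigma$ gives~\eqref{eq:supply}.
\end{proof}

\begin{lemma}\label{lem:build}
If $0<\alpha<\alpha^*$, then $\Delta_n^m(s)=O(N^{-\alpha/(1-\alpha)})$ as $n\to\infty$.
\end{lemma}

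\begin{proof}
Take $a$ and the data of Lemma~\ref{lem:dual}. We build an infinite graph and then truncate it.

\emph{Step 1: wiring.} For each $\tau\in\mathcal T$ and each integer $t\ge1$, create a node $v=(\tau,t)$ of \emph{height} $p(v):=t/c_\tau$. There are $\lfloor c_\tau z\rfloor$ nodes of type $\tau$ with height at most $z$. Give $v$ one \emph{entrance} labeled $i^\tau_\mu$ for each $\mu$, and $d$ \emph{exits} labeled $j^\tau_1,\dots,j^\tau_d$. The \emph{target} of its $\nu$th exit is the number $r^\tau_\nu p(v)$.

Fix $g\in S$. The number of exits with label $g$ and target at most $z$ is at most $z$ times the left side of~\eqref{eq:supply}. The number of entrances with label $g$ at height at most $z$ is $z$ times the right side, up to a bounded error. So there is $z_0>0$ such that, for all $g\in S$ and $z\ge z_0$, the second number is at least the first. Enlarge $z_0$ so that some node $v_0$ has height at most $z_0$.

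For each $g\in S$, list the exits labeled $g$ in order of target and the entrances labeled $g$ in order of height. Connect each exit to the entrance that has the same position in its list. Connect all exits labeled $0$ to $v_0$, without using an entrance. Let $v_\nu$ be the node reached by the $\nu$th exit of a node $v$ of type $\tau$. By the choice of $z_0$,
\[
p(v_\nu)\le\max\{r^\tau_\nu p(v),z_0\}.
\]
Let $\kappa:=\max_\tau\frac1d\sum_\nu(r^\tau_\nu)^a$, so that $0<\kappa<1$ by~\eqref{eq:drift}. We obtain the drift inequality
\begin{equation}\label{eq:lyap}
\frac1d\sum_{\nu=1}^dp(v_\nu)^a\le\kappa\,p(v)^a+z_0^a .
\end{equation}

\emph{Step 2: density.} To avoid parallel edges, we pass to a covering graph. Its vertices are the pairs $(v,u)$ with $u\in\mathbb Z/d\mathbb Z$. For $\nu=1,\dots,d$ it has an edge $(v,u)\to(v_\nu,u+\nu)$, which carries the label of the $\nu$th exit of $v$. Each vertex has $d$ distinct successors. The edges entering $(v,u)$ correspond one-to-one to the exits connected to $v$.

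Let $\mathrm{in}(x)$ and $\mathrm{out}(x)$ be the sums of the labels on the edges entering and leaving a vertex $x$. Each entrance is used at most once, so $\mathrm{out}(x)\ge\mathrm{in}(x)+B$ by~\eqref{eq:pattern}. Let $Y$ be a finite set of vertices. For each edge inside $Y$ with label $g$, charge $g$ to its final vertex and $Q-g$ to its initial vertex. Then
\[
Q\,E(Y)\le\sum_{x\in Y}\bigl(\mathrm{in}(x)+Qd-\mathrm{out}(x)\bigr)\le(Qd-B)|Y|=Qs|Y| .
\]

\emph{Step 3: truncation.} Put $H:=N/d$ and $\varepsilon:=(z_0/H)^a$, and let $n$ be so large that $\varepsilon\le1-\kappa$. Define $\xi(v,u):=(H^a-p(v)^a)_+$. Its support $W$ is nonempty because $p(v_0)\le z_0<H$, and $|W|\le dH=N$. For $(v,u)\in W$, \eqref{eq:lyap} gives
\begin{equation}\label{eq:test}
\frac1d\sum_{\nu=1}^d\xi(v_\nu,u+\nu)\ge(1-\varepsilon)H^a-\kappa\,p(v)^a\ge(1-\varepsilon)\,\xi(v,u)>0 .
\end{equation}
In particular, every vertex of $W$ has a successor in $W$. Take the subgraph induced by $W$, and add $N-|W|$ vertices, each with only a loop and with $\xi=0$. This is the transition graph of a BCN in $\mathcal B^m_n$. Its density is at most $s$, by Step 2 and because $s>1$. By~\eqref{eq:test}, $M'\xi\ge d(1-\varepsilon)\xi$. Theorems~\ref{thm:hochma} and~\ref{thm:pf} now give $h_{\max}-h_S\le-\log(1-\varepsilon)=O(N^{-a})$.
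\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exact}]
For $\psi_i=i$, every pattern has $F_\pi(1,\psi)\ge B>0$. By continuity, $\alpha^*<1$.

Since $s>1$, we have $B\le(d-1)Q-1$. So $(i;\,Q,\dots,Q,i-1)$ is a pattern for $i=1,\dots,Q$. If $\alpha=1-\theta$ is feasible, then~\eqref{eq:phi} gives $d^\theta\varphi_i<(d-1)\varphi_Q+\varphi_{i-1}$ for all these $i$. Iterating from $\varphi_0=0$ yields
\[
\varphi_Q<\varphi_Q\,(d-1)\sum_{i=1}^Qd^{-\theta i}.
\]
As $\theta\to1$, the factor multiplying $\varphi_Q$ on the right tends to $1-d^{-Q}<1$. Hence small values of $\alpha$ are not feasible, and $\alpha^*>0$.

The limit now follows from Lemma~\ref{lem:primal} with $\alpha\downarrow\alpha^*$ and Lemma~\ref{lem:build} with $\alpha\uparrow\alpha^*$.
\end{proof}

Propositions~\ref{prop:lower} and~\ref{prop:upper} show that $a^*\le A$, with equality for integer $s$. The next example shows that the inequality can be strict.

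\begin{example}\label{ex:golden}
Let $m=1$ and $s=3/2$, and take $Q=2$, $B=1$. Put $\rho:=2^{1-\alpha}$ and $\rho_0:=(1+\sqrt5)/2$. If $\alpha$ is feasible, then~\eqref{eq:phi} for the patterns $(1;2,0)$ and $(2;2,1)$ reads
\[
\varphi_2>\rho\,\varphi_1,\qquad\varphi_2+\varphi_1>\rho\,\varphi_2 .
\]
Hence $1+1/\rho>\rho$, that is, $\rho<\rho_0$.

Conversely, let $\sqrt2\le\rho<\rho_0$. Take $\varphi_2=1$ and $\varphi_1=z$, where $\rho-1<z<1/\rho$. Since $\alpha\le1/2$, we have $\psi_1=z^{1/\alpha}<1/2$. The sum $\sum_\mu i_\mu$ of a pattern is $0$, $1$, $2$ or $3$. In these four cases, \eqref{eq:phi} follows respectively from
\[
z>0,\qquad\min\{1,2z\}>\rho z,\qquad1+z>\rho,\qquad2>\rho\,(1+\psi_1)^\alpha,
\]
all of which hold. Therefore $1-\alpha^*=\log_2\rho_0$, and
\[
\Delta_n^1(3/2)=2^{-(a^*+o(1))n},\qquad a^*=\frac{\log2}{\log\rho_0}-1=0.4404\ldots
\]
In comparison, $A(2,3/2)=\log(4/3)/\log(3/2)=0.7095\ldots$
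\end{example}

Finally, we let $s$ approach $d$, which is the case closest to Theorem~\ref{thm:lm}. Here the closed-form exponent is again asymptotically optimal.

\begin{corollary}\label{cor:near}
Fix $m\ge1$. As $b\to0$ through positive rationals,
\[
a^*(d,d-b)\sim A(d,d-b)\sim\frac1b\,\max_{k\in\{1,\dots,d-1\}}k\log\frac dk .
\]
\end{corollary}

\begin{proof}
The second relation follows directly from~\eqref{eq:A}. As $a^*\le A$, it remains to bound $a^*$ from below. Let $k$ attain the maximum. First take $b=1/Q$ with $Q\ge2$, so that $B=1$, and consider two patterns. In the first, the $i_\mu$ are $k$ copies of $Q$, and the nonzero $j_\nu$ are $k$ copies of $Q$ and a single $1$. In the second, the $i_\mu$ are $kQ-1$ ones, and the nonzero $j_\nu$ are $k$ copies of $Q$. If $\alpha=1-\theta$ is feasible, then~\eqref{eq:phi} gives
\[
k\varphi_Q+\varphi_1>k\,(d/k)^\theta\varphi_Q,\qquad k\varphi_Q>d^\theta(kQ-1)^\alpha\varphi_1\ge k\,(Q-1)^\alpha\varphi_1 .
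\]
Hence $\varphi_Q>0$ and
\[
\theta\,k\log(d/k)\le k\bigl((d/k)^\theta-1\bigr)<\varphi_1/\varphi_Q<(Q-1)^{\theta-1}.
\]
Fix $c>1/(k\log(d/k))$. For $\theta=c/Q$ this inequality fails when $Q$ is large, because $Q(Q-1)^{c/Q-1}\to1$. So $\alpha^*\ge1-c/Q$, and $a^*\ge Q/c-1$. For general $b$, take $Q=\lfloor1/b\rfloor$ and note that $a^*(d,s)$ is nondecreasing in $s$ by Proposition~\ref{prop:exact}.
\end{proof}

\section{Conclusions}\label{sec:concl}

Maximal topological entropy is equivalent to the existence of an invariant set on which the control has full effect. We determined how far the entropy may fall below the maximum while still forcing an approximate version of this set. For fixed $m$ and any fixed density threshold in $(1,2^m)$, the tolerance is polynomially small in the number of states. We found its exponent for every rational threshold, and its order of magnitude for every integer threshold. The extremal BCNs have a common mechanism: most trajectories keep returning to a small region, and the transitions that are lost can be reached only by rare excursions through a large, sparse one.

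Several questions remain. We do not know whether $a^*(d,s)$ extends continuously to irrational $s$, or whether the $o(1)$ term in the exponent can be replaced by a constant factor when $s$ is not an integer. It would also be interesting to find the exponent when each update function may depend on only a few variables, as is typical in biological models.

\end{document}
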